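\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bb}{\mathbb}
\newcommand{\Np}{N_{\rm p}}
\newcommand{\Nhs}{N_{\rm hs}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A Level-Set Proof of the Recovery Guarantees\\ for Compressive Fourier Transform Interferometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moshtaghpour, Jacques, Cambareri, Antoine and Roblin showed that a hyperspectral volume can be recovered from few interferometric samples, under either coded or structured illumination. Their proof relies on the restricted isometry property of bounded orthonormal systems, whose known proofs combine approximations at many scales. We give a short, self-contained proof in which the scales never interact. We compare the sampled and the true mass of one level set, and integrate over its threshold. The only probabilistic tools are the inequalities of Markov and Hoeffding. Both guarantees follow, uniformly over all volumes and with one sparsity logarithm fewer. We also obtain the published error constants wherever they are correct. For structured illumination with a very large noise tolerance, we show that the published noise constant $1$ is false, and we prove the bound with any constant larger than $1$.
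\end{abstract}

\section{Introduction}

A Fourier Transform Interferometry (FTI) device observes a Hyperspectral (HS) volume $\bs x=(\bs x_1,\dots,\bs x_{\Np})$ with one spectrum $\bs x_j\in\bb C^{N_\xi}$ per pixel, hence $\Nhs=N_\xi\Np$ voxels. Each value of the Optical Path Difference (OPD) reveals one Fourier coefficient of every illuminated spectrum. Since light damages fluorescent specimens, one wants to record few of these coefficients.

Moshtaghpour \emph{et al.}~\cite{MJCAR} draw $M$ samples by Variable Density Sampling (VDS) and reconstruct by $\ell_1$-minimization in a Haar basis. They use a noise tolerance $\varepsilon(s)$ that depends on a confidence parameter $s>0$. Their main result has two forms. In Coded Illumination (CI-FTI), all pixels share the same OPD samples. If $K\gtrsim\log N_\xi$ and $M\gtrsim K\log^3K\log^2N_\xi$, then \cite[Thm.~2]{MJCAR} asserts
\begin{equation}\label{eq:srcCI}
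\|\bs x-\hat{\bs x}\|\le\frac{2\sqrt2}{\sqrt K}\Big(\sum_j\sigma_K(\bs\Psi_{\rm 1D}^\top\bs x_j)_1^2\Big)^{1/2}+\sqrt{2\Np}\,\varepsilon(s),
\end{equation}
with failure probability below $N_\xi^{-c\log^3K}+3\Np e^{-s/2}$. In Structured Illumination (SI-FTI), each sample is a pair made of a pixel and an OPD. If $K\gtrsim\log\Nhs$ and $M\gtrsim\Np K\log^3K\log N_\xi\log\Nhs$, then \cite[Thm.~3]{MJCAR} asserts
\begin{equation}\label{eq:srcSI}
\|\bs x-\hat{\bs x}\|\le\frac{2\sigma_K(\bs\Psi^\top\bs x)_1}{\sqrt K}+\varepsilon(s),
\end{equation}
with failure probability below $\Nhs^{-c\log^3K}+3e^{-s/2}$.

The difficulty is that one draw of the samples must serve all volumes. In \cite{MJCAR}, this is handled by citing a theorem on the Restricted Isometry Property (RIP). Our aim is a short proof that includes this step.

\subsection{Contributions}

\noindent\emph{(i) A proof without chaining.} Recovery needs only a lower bound on the sampled energy of a vector. Energy is an integral of masses of level sets, so it suffices to treat one threshold at a time. At a fixed threshold, one random approximant is enough. This proves the required bound (Thm.~\ref{thm:lower}) in less than a page (App.~\ref{app:lower}).

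\medskip
\noindent\emph{(ii) Both guarantees from this bound.} Thm.~\ref{thm:ci} and Thm.~\ref{thm:si} replace $\log^3K$ by $\log^2K$ in the sample complexities above. Under the hypotheses of \cite{MJCAR}, they give the failure probabilities stated there. The SI-FTI bound is obtained pixel by pixel and needs no coherence estimate for 2D wavelets. We use no lemma of \cite{MJCAR} and no theorem of compressive sensing.

\medskip
\noindent\emph{(iii) The error constants.} The constants in \eqref{eq:srcCI} and \eqref{eq:srcSI} come from \cite[Prop.~1]{MJCAR}, which bounds the error on a sparse vector by the noise level $\varepsilon$. This holds only up to a constant: for the identity matrix, the signal $2\varepsilon\bs e_1$ and the noise $-\varepsilon\bs e_1$, the minimizer is $\bs 0$ and the error is $2\varepsilon$. Using the randomness of the noise, we still prove \eqref{eq:srcCI} as printed for all $s$. We prove \eqref{eq:srcSI} as printed whenever $\varepsilon(s)$ is at most ten times the root-mean-square noise level, and for all $s$ with a noise constant arbitrarily close to $1$. The constant $1$ itself fails for large $s$ (Rem.~\ref{rem:false}).

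\subsection{Related works}

The proof in \cite{MJCAR} invokes Krahmer and Ward~\cite{KW}, who reduce VDS to the RIP theorem of Rudelson and Vershynin~\cite{RV} and Rauhut~\cite{Rauhut}. That theorem uses symmetrization, Dudley's integral, two covering estimates and a concentration inequality for suprema.

The simplest earlier proof we know, and the closest to ours, is due to Haviv and Regev~\cite[Sec.~3]{HR}, following Bourgain~\cite{Bourgain}. They build a tuple of approximants by Maurey's method~\cite{Pisier}, one per dyadic scale. They partition the rows by the first scale at which an approximant is large, truncate the resulting pieces, and take a union bound over tuples. They then reassemble the energy on the rows where all approximants are accurate. We keep their key idea that large values need only coarse approximations. The tuples, the partition, the truncation and the reassembly all disappear.

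Brugiapaglia \emph{et al.}~\cite{BDJR} recast that argument in terms of generic chaining. The statement of our Thm.~\ref{thm:lower} follows from \cite[Thm.~1.1]{BDJR} up to constants, so what we contribute there is the proof. Burstein, Iosevich and Krause~\cite{BIK} recently saved a further logarithm for uniformly sampled flat matrices, by a longer argument based on entropic descent. The lighter variant mentioned in their Rem.~1.5 needs $K\log^2N$ rows, which is too many for our purpose when $K$ is of order $\log N$. Table~\ref{tab} compares these proofs.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Proof & How the scales are combined & Number of rows\\
\hline
\cite{RV,Rauhut} & chaining of a symmetrized process & $K\log^3K\log N$\\
\cite{HR} & row partition defined by a tuple of approximants & $K\log^2K\log N$\\
\cite{BDJR} & generic chaining & $K\log^2K\log N$\\
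\cite{BIK} & one entropy potential, with a second sample & $K\log K\log(2eN/K)$\\
App.~\ref{app:lower} & integration of a scalar inequality & $K\log^2K\log N$\\
\hline
\end{tabular}
\caption{Uniform energy bounds for bounded systems, at fixed distortion and for $K\gtrsim\log N$.}
\label{tab}
\end{table}

Our other ingredients also have known sources. Averaging a union bound over a random approximant is the margin argument of Schapire \emph{et al.}~\cite{SFBL}. Koltchinskii and Mendelson~\cite{KM} integrate over level sets to bound smallest singular values, using their VC dimension. Cortes, Mohri and Suresh~\cite{CMS} integrate margin bounds with a fixed margin, whereas ours is proportional to the threshold. Lem.~\ref{lem:rec} adapts the standard cone argument for the Lasso~\cite{BRT}, and Prop.~\ref{prop:coh} is a sharper form of \cite[Cor.~6.4]{KW}.

\subsection{Paper Organization}

Sec.~\ref{sec:cs} treats a general VDS model, and Sec.~\ref{sec:fti} specializes it to the Fourier and Haar bases. The guarantees for CI-FTI and SI-FTI are established in Sec.~\ref{sec:ci} and Sec.~\ref{sec:si}. The appendices contain the remaining proofs.

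\subsection{Notations}

We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the $\ell_2$-norm, and $\bs e_j$ for the canonical vectors. For an integer $K\ge1$, $\sigma_K(\bs z)_1$ is the $\ell_1$-distance from $\bs z$ to the $K$-sparse vectors. For a probability mass function (pmf) $p$, we set $p(T)=\sum_{l\in T}p(l)$. Logarithms are natural. In a hypothesis, $a\gtrsim b$ means $a\ge Cb$ for a large enough absolute constant $C$.

\section{Preliminaries on Compressive Sensing}\label{sec:cs}

We use two scalar tail bounds. If $Z_i$ are independent complex random variables with $|Z_i|\le b_i$, Hoeffding's inequality~\cite{Hoeffding} for the real and imaginary parts gives
\begin{equation}\label{eq:hoef}
\bb P\Big[\Big|\sum_i(Z_i-\bb EZ_i)\Big|>t\Big]\le4\exp\Big(-\frac{t^2}{4\sum_ib_i^2}\Big).
\end{equation}
If $\hat p$ is the empirical pmf of $M$ independent draws from $p$, then for any set $T$, $\alpha\in(0,1)$ and $v>0$,
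\begin{equation}\label{eq:cher}
\bb P\big[\hat p(T)<(1-\alpha)p(T)-v\big]\le e^{-\alpha Mv}.
\end{equation}
This Chernoff bound follows from Markov's inequality, because
\[
\bb Ee^{-\alpha M\hat p(T)}=\big(1-(1-e^{-\alpha})p(T)\big)^M\le e^{-\alpha(1-\alpha)Mp(T)}.
\]

\subsection{A Lower Bound for Variable Density Sampling}

Let $\bs U\in\bb C^{N\times N}$ be unitary, with $N\ge2$. Let $p$ be a positive pmf on $[N]$ and $B\ge1$ a number such that
\[
|U_{lj}|^2\le B\,p(l)\qquad\text{for all }l,j\in[N].
\]
We draw $l_1,\dots,l_M$ independently from $p$ and observe $y_i=(\bs U\bs z)_{l_i}+n_i$. Dividing $y_i$ by $\sqrt{Mp(l_i)}$ gives
\[
\bs b=\bs A\bs z+\bs w,\qquad A_{ij}=\frac{U_{l_ij}}{\sqrt{Mp(l_i)}},\qquad w_i=\frac{n_i}{\sqrt{Mp(l_i)}}.
\]
The vector $\bs z\in\bb C^N$ is estimated by
\begin{equation}\label{eq:bp}
\hat{\bs z}\in\argmin_{\bs u\in\bb C^N}\|\bs u\|_1\quad\text{s.t.}\quad\|\bs b-\bs A\bs u\|\le\varepsilon.
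\end{equation}
We say that $\bs A$ satisfies the restricted eigenvalue bound ${\rm RE}(K,\delta)$ if
\[
\|\bs A\bs h\|^2\ge(1-\delta)\|\bs h\|^2-\frac\delta K\|\bs h\|_1^2\qquad\text{for all }\bs h\in\bb C^N.
\]

\begin{thm}\label{thm:lower}
Given $\delta\in(0,1)$ and $K\ge1$, set $\alpha=\delta/5$ and $\eta=\delta/(10BK)$. If
\begin{equation}\label{eq:M}
M\ge25\,\alpha^{-3}\eta^{-1}\log^2(4/\eta)\log N,
\end{equation}
then $\bs A$ satisfies ${\rm RE}(K,\delta)$ with probability at least $1-e^{-\alpha\eta M}$.
\end{thm}

The proof is in App.~\ref{app:lower}. This one-sided bound controls the reconstruction error directly. We measure the correlation between the noise and the columns of $\bs A$ by
\[
\tau:=\|\bs A^*\bs w\|_\infty^2/\|\bs w\|^2,\qquad\text{with }\tau:=0\text{ if }\bs w=\bs0.
\]

\begin{lem}\label{lem:rec}
If $\bs A$ satisfies ${\rm RE}(K,\delta)$ and $\|\bs w\|\le\varepsilon$, then for every $\bs z$ and every solution of \eqref{eq:bp},
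\[
(1-17\delta)\|\bs z-\hat{\bs z}\|^2\le\frac{16\delta}K\sigma_K(\bs z)_1^2+\varepsilon^2-\Big(1-\frac{K\tau}\delta\Big)\|\bs w\|^2.
\]
\end{lem}

\begin{proof}
Let $\bs h=\hat{\bs z}-\bs z$, and let $S$ index the $K$ largest entries of $\bs z$ in modulus. Since $\bs z$ is feasible, $\|\bs z+\bs h\|_1\le\|\bs z\|_1$, so $\|\bs h_{S^c}\|_1\le\|\bs h_S\|_1+2\sigma_K(\bs z)_1$. Hence
\[
\|\bs h\|_1^2\le\big(2\sqrt K\|\bs h\|+2\sigma_K(\bs z)_1\big)^2\le8K\|\bs h\|^2+8\sigma_K(\bs z)_1^2.
\]
Expanding $\|\bs A\bs h-\bs w\|^2\le\varepsilon^2$ gives
\[
\|\bs A\bs h\|^2\le\varepsilon^2-\|\bs w\|^2+2\sqrt\tau\,\|\bs w\|\,\|\bs h\|_1
\le\varepsilon^2-\Big(1-\frac{K\tau}\delta\Big)\|\bs w\|^2+\frac\delta K\|\bs h\|_1^2.
\]
Insert these two bounds in ${\rm RE}(K,\delta)$.
\end{proof}

\subsection{Noise Level Estimation}

From now on, the $n_i$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of the samples. The tolerance used in \cite{MJCAR} is
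\[
\varepsilon_{\sigma,s}(N,M,\rho)^2:=\sigma^2N\Big[1+\sqrt{\frac s{2M}}+\frac sM+4e\rho\,(2\log M+s)\max\Big\{\frac sM,\sqrt{\frac sM}\Big\}\Big].
\]

\begin{proposition}\label{prop:noise}
Suppose that $M\ge2$ and $p(l)\ge1/(\rho N)$ for all $l$. For all $s,t>0$,
\begin{align}
\bb P\big[\|\bs w\|>\varepsilon_{\sigma,s}(N,M,\rho)\big]&\le e^{-s/2},\label{eq:n1}\\
\bb P\big[\,\big|\|\bs w\|^2-\sigma^2N\big|>\sigma^2N/2\,\big]&\le2e^{-M/(48\rho)},\label{eq:n2}\\
\bb P[\tau>t]&\le4Ne^{-tM/(4B)}.\label{eq:n3}
\end{align}
\end{proposition}

See App.~\ref{app:noise} for the proof. The bounds \eqref{eq:n2} and \eqref{eq:n3} serve only to reach the numerical constants of \eqref{eq:srcCI} and \eqref{eq:srcSI}. For unspecified constants, one can simply use $\|\bs A\bs h\|\le2\varepsilon$ in the proof of Lem.~\ref{lem:rec}.

\section{Acquisition Model and Sparsity Basis in FTI}\label{sec:fti}

Let $N_\xi\ge2$ be a power of two. At the OPD index $l\in[N_\xi]$, pixel $j$ records $(\bs F^*\bs x_j)_l$, the unitary discrete Fourier coefficient of $\bs x_j$ at frequency $l-N_\xi/2$.

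The orthonormal Haar basis $\bs\Psi_{\rm 1D}$ consists of the constant vector and one wavelet for each dyadic interval of length $d\ge2$. This wavelet equals $d^{-1/2}$ on the first half of the interval, $-d^{-1/2}$ on the second half, and $0$ elsewhere. As in \cite{MJCAR}, we set
\[
p_\xi(l):=\frac1W\min\big\{1,|l-N_\xi/2|^{-1}\big\},\qquad\rho:=2+\log(N_\xi/2),
\]
where $W\ge2$ normalizes $p_\xi$. Note that $\log N_\xi\le\rho\le3\log N_\xi$.

\begin{proposition}\label{prop:coh}
For all $l,j\in[N_\xi]$, we have $|(\bs F^*\bs\Psi_{\rm 1D})_{lj}|^2\le2\rho\,p_\xi(l)$ and $p_\xi(l)\ge1/(\rho N_\xi)$.
\end{proposition}

This is proved in App.~\ref{app:coh}.

\section{Coded Illumination-FTI (CI-FTI)}\label{sec:ci}

\subsection{Acquisition Strategy}

The indices $l_1,\dots,l_M$ are drawn independently from $p_\xi$, and every pixel is observed at these indices with its own noise. Each pixel thus follows the model of Sec.~\ref{sec:cs}, with
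\[
N=N_\xi,\qquad\bs U=\bs F^*\bs\Psi_{\rm 1D},\qquad B=2\rho,\qquad\bs z_j=\bs\Psi_{\rm 1D}^\top\bs x_j.
\]
The weighted data are $\bs b_j=\bs A\bs z_j+\bs w_j$, and the matrix $\bs A$ is common to all pixels.

\subsection{HS Reconstruction Method and Guarantee}

The estimate $\hat{\bs x}$ of \cite{MJCAR} minimizes $\sum_j\|\bs\Psi_{\rm 1D}^\top\bs u_j\|_1$ subject to
\[
\|\bs b_j-\bs A\bs\Psi_{\rm 1D}^\top\bs u_j\|\le\varepsilon(s):=\varepsilon_{\sigma,s}(N_\xi,M,\rho)\qquad\text{for all }j\in[\Np].
\]
The objective and the constraints are separable, so each $\bs\Psi_{\rm 1D}^\top\hat{\bs x}_j$ solves \eqref{eq:bp}.

\begin{thm}[CI-FTI]\label{thm:ci}
There are absolute constants $C,c>0$ with the following property. Let $s>0$, $K\ge1$ and $M\ge CK\rho^2\log^2(K\rho)$. With probability at least $1-e^{-cM/(K\rho)}-\Np e^{-s/2}$, every volume $\bs x$ and every minimizer $\hat{\bs x}$ satisfy
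\[
\|\bs x-\hat{\bs x}\|^2\le\frac1K\sum_j\sigma_K(\bs\Psi_{\rm 1D}^\top\bs x_j)_1^2+2\Np\,\varepsilon(s)^2.
\]
\end{thm}

\begin{proof}
Take $\delta=1/68$ and $t=\delta/(4K)$. Let $\tau_j$ be the value of $\tau$ at pixel $j$, and $\bar\tau$ the mean of the $\tau_j$. Suppose that ${\rm RE}(K,\delta)$ holds, that $\bar\tau\le2t$, and that $\|\bs w_j\|\le\varepsilon(s)$ for all $j$. Summing Lem.~\ref{lem:rec} over the pixels gives
\[
\frac34\|\bs x-\hat{\bs x}\|^2\le\frac1{4K}\sum_j\sigma_K(\bs z_j)_1^2+\Big(1+\frac{K\bar\tau}\delta\Big)\Np\,\varepsilon(s)^2.
\]
This implies the claim, since $K\bar\tau/\delta\le1/2$.

The third assumption fails with probability at most $\Np e^{-s/2}$, by \eqref{eq:n1}. The first is covered by Thm.~\ref{thm:lower} when $C$ is large. For the second, note that $\bar\tau\le t+\Np^{-1}\sum_j(\tau_j-t)_+$. Markov's inequality and \eqref{eq:n3} give
\[
\bb P[\bar\tau>2t]\le\frac1t\int_t^\infty4N_\xi e^{-uM/(8\rho)}\,du\le4N_\xi e^{-tM/(8\rho)},
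\]
because $tM\ge8\rho$ for large $C$. So the first two assumptions fail with total probability at most $5N_\xi e^{-2cM/(K\rho)}$, for an absolute $c>0$. As $\log(5N_\xi)\le2\rho$, this is at most $e^{-cM/(K\rho)}$ for large $C$.
\end{proof}

Under the hypotheses of \cite[Thm.~2]{MJCAR} we have $K\ge\rho$, so $\log(K\rho)\le2\log K$ and Thm.~\ref{thm:ci} applies. Moreover, $M/(K\rho)\ge\log^3K\log N_\xi$. Taking square roots yields \eqref{eq:srcCI} with its stated probability.

\section{Structured Illumination-FTI (SI-FTI)}\label{sec:si}

\subsection{Acquisition Strategy}

We now draw $M$ independent pairs $(j_i,l_i)$ from the pmf $p(j,l)=p_\xi(l)/\Np$ and observe $(\bs F^*\bs x_{j_i})_{l_i}+n_i$. The sparsity basis is $\bs\Psi=\bs\Psi_{\rm 2D}\otimes\bs\Psi_{\rm 1D}$, where $\bs\Psi_{\rm 2D}$ is an orthonormal 2D Haar basis, isotropic or not. Its entries have modulus at most $1$. By Prop.~\ref{prop:coh}, we are in the model of Sec.~\ref{sec:cs} with
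\[
N=\Nhs,\qquad\bs U=\bs\Psi_{\rm 2D}\otimes\bs F^*\bs\Psi_{\rm 1D},\qquad B=2\rho\Np,\qquad\bs z=\bs\Psi^\top\bs x,
\]
and $p\ge1/(\rho\Nhs)$.

\subsection{HS Reconstruction Method and Guarantee}

The estimate of \cite{MJCAR} is $\hat{\bs x}=\bs\Psi\hat{\bs z}$, where $\hat{\bs z}$ solves \eqref{eq:bp} with $\varepsilon(s):=\varepsilon_{\sigma,s}(\Nhs,M,\rho)$. A direct use of Thm.~\ref{thm:lower} would put $\Np$ inside the squared logarithm. App.~\ref{app:si} avoids this by applying the theorem to each pixel, with the following outcome.

\begin{proposition}\label{prop:si}
For each $\delta\in(0,1)$ there are $C_\delta,c_\delta>0$ such that, if $M\ge C_\delta\Np K\rho^2\log^2(K\rho)$, the SI-FTI matrix $\bs A$ satisfies ${\rm RE}(K,\delta)$ with probability at least $1-2\Np e^{-c_\delta M/(\Np K\rho)}$.
\end{proposition}

\begin{thm}[SI-FTI]\label{thm:si}
For each $\gamma\in(0,1]$ there are $C,c>0$, depending only on $\gamma$, with the following property. Let $s>0$, $K\ge1$ and
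\[
M\ge C\Np K\rho\,\big(\rho\log^2(K\rho)+\log\Np\big).
\]
With probability at least $1-e^{-cM/(\Np K\rho)}-e^{-s/2}$, every volume $\bs x$ and every minimizer $\hat{\bs x}$ satisfy
\[
\|\bs x-\hat{\bs x}\|^2\le\frac1K\sigma_K(\bs\Psi^\top\bs x)_1^2+(1+\gamma)\,\varepsilon(s)^2-\frac14\sigma^2\Nhs.
\]
\end{thm}

\begin{proof}
Define $\delta$ by $(1-17\delta)(1+\gamma)=1$, so that $16\delta(1+\gamma)\le1$. Lem.~\ref{lem:rec} gives the claim as soon as
\[
{\rm RE}(K,\delta)\text{ holds},\qquad\tau\le\frac\delta{2K},\qquad\big|\|\bs w\|^2-\sigma^2\Nhs\big|\le\frac{\sigma^2\Nhs}2,\qquad\|\bs w\|\le\varepsilon(s).
\]
The last condition fails with probability at most $e^{-s/2}$, by \eqref{eq:n1}. By Prop.~\ref{prop:si}, \eqref{eq:n3} and \eqref{eq:n2}, the others fail with total probability at most $6\Nhs e^{-2cM/(\Np K\rho)}$, for some $c=c(\gamma)>0$. As $\log(6\Nhs)\le2\rho+\log\Np$, this is at most $e^{-cM/(\Np K\rho)}$ for large $C$.
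\end{proof}

Take $\gamma=1/400$. Under the hypotheses of \cite[Thm.~3]{MJCAR} we have $K\ge\rho$, so Thm.~\ref{thm:si} applies. Also $M/(\Np K\rho)\ge\log^3K\log\Nhs$, which gives the probability stated there. The error bound \eqref{eq:srcSI} follows as printed whenever
\begin{equation}\label{eq:range}
\varepsilon(s)\le10\,\sigma\sqrt{\Nhs},
\end{equation}
because then $\gamma\varepsilon(s)^2\le\sigma^2\Nhs/4$. For all other $s$, it follows with $1.002\,\varepsilon(s)$ in place of $\varepsilon(s)$. Smaller values of $\gamma$ bring this factor arbitrarily close to $1$.

\begin{remark}
Under these hypotheses $M\ge\rho^3$, and \eqref{eq:range} holds for all $s\le s_0:=(M/\rho^2)^{1/3}$. Indeed, $\rho\sqrt{s_0/M}=1/s_0$ and $\log M\le9\log s_0\le9s_0/e$, so $\varepsilon(s_0)^2\le(75+4e)\sigma^2\Nhs$. Moreover, the proof of Thm.~\ref{thm:si} works with any tolerance that is at least $\|\bs w\|$. Running \eqref{eq:bp} with the tolerance $\min\{\varepsilon(s),10\sigma\sqrt{\Nhs}\}$ therefore gives \eqref{eq:srcSI} as printed for every $s$.
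\end{remark}

\begin{remark}\label{rem:false}
Without this cap, \eqref{eq:srcSI} is false for large $s$. Fix the dimensions and $M$. The number $Q$ of samples with $l_i=N_\xi/2$ is binomial with parameters $M$ and $1/W$. Since $Q$ is an integer, there is $\theta\in(0,1/2)$ such that $Q<M/W$ implies $\sqrt{WQ/M}\le1-2\theta$.

Let $\bs x$ be the positive constant volume of norm $(1+\theta)\varepsilon(s)$. It is $1$-sparse in $\bs\Psi$, and $\|\bs A\bs z\|=\sqrt{WQ/M}\,\|\bs x\|$. If $Q<M/W$ and $\|\bs w\|\le\theta\varepsilon(s)$, then $\|\bs b\|\le\varepsilon(s)$. In that case $\hat{\bs x}=\bs0$, and \eqref{eq:srcSI} fails.

As $s\to\infty$, the probability of this event tends to $\bb P[Q<M/W]$. By the central limit theorem, this is close to $1/2$ when $M/W$ is large. The asserted failure probability tends instead to $\Nhs^{-c\log^3K}$, which can be arbitrarily small.
\end{remark}

\section{Conclusion}

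Both guarantees for compressive FTI follow from an inequality between the masses of two level sets, integrated over the threshold. The two sparsity logarithms are visible in this proof: one comes from Hoeffding's inequality and the other from $\int dt/t$. The result of \cite{BIK} suggests that one of them can be removed for VDS as well, which we have not attempted here.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\hat p$ be the empirical pmf of $l_1,\dots,l_M$. Set $G_{lj}=U_{lj}/\sqrt{Bp(l)}$, so that $|G_{lj}|\le1$. Let $V=\{\pm\bs e_j,\pm{\rm i}\bs e_j:j\in[N]\}$ and $L=\log(4/\eta)$.

\paragraph{(i) The good event.} Say that a set has \emph{order} $r$ if it equals $\{l:|(\bs G\bs g)_l|>u\}$ for some $u>0$ and some average $\bs g$ of $r$ elements of $V$. For fixed $\bs g$ these sets are nested, so there are at most $N(4N)^r\le N^{4r}$ nonempty sets of order $r$. By \eqref{eq:cher} and a union bound,
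\begin{equation}\label{eq:good}
\hat p(T)\ge(1-\alpha)p(T)-\eta-\frac{5r\log N}{\alpha M}\qquad\text{for all }r\ge1\text{ and all }T\text{ of order }r,
\end{equation}
except with probability $e^{-\alpha\eta M}\sum_{r\ge1}N^{-r}\le e^{-\alpha\eta M}$. Fix a sample satisfying \eqref{eq:good}.

\paragraph{(ii) One threshold.} Scale $\bs h\neq\bs0$ so that $\|{\rm Re}\,\bs h\|_1+\|{\rm Im}\,\bs h\|_1=1$. Then $\bs h$ lies in the convex hull of $V$, we have $2\|\bs h\|_1^2\ge1$, and $f(l):=|(\bs G\bs h)_l|\le1$.

Fix $t\in(0,1]$ and put $r=\lceil4L/(\alpha t)^2\rceil\le5L/(\alpha t)^2$. Let $\bs g$ be the average of $r$ independent $V$-valued random vectors with mean $\bs h$. By \eqref{eq:hoef}, for each $l$,
\[
\bb P_{\bs g}\big[|(\bs G\bs g)_l-(\bs G\bs h)_l|>\alpha t\big]\le4e^{-r\alpha^2t^2/4}\le\eta.
\]
The random set $T=\{l:|(\bs G\bs g)_l|>(1+\alpha)t\}$ has order $r$, and the last bound shows that
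\[
\mathbf 1\{f(l)>(1+2\alpha)t\}-\eta\ \le\ \bb P_{\bs g}[l\in T]\ \le\ \mathbf 1\{f(l)>t\}+\eta.
\]
Take the expectation of \eqref{eq:good} over $\bs g$. By \eqref{eq:M}, its last term is at most $\eta/(Lt^2)$, so
\begin{equation}\label{eq:level}
\hat p\{f>t\}\ \ge\ (1-\alpha)\,p\{f>(1+2\alpha)t\}-3\eta-\frac\eta{Lt^2}.
\end{equation}

\paragraph{(iii) Integration.} Integrate \eqref{eq:level} against $2t\,dt$ over $[\sqrt\eta,1]$. For $a\in[0,1]$, the integral of $\mathbf 1\{a>t\}$ lies between $a^2-\eta$ and $a^2$. The integral of $t^{-2}$ is $\log(1/\eta)\le L$. Hence
\[
\sum_l\hat p(l)f(l)^2\ \ge\ \frac{1-\alpha}{(1+2\alpha)^2}\sum_lp(l)f(l)^2-5\eta\ \ge\ (1-5\alpha)\sum_lp(l)f(l)^2-10\eta\|\bs h\|_1^2.
\]
The sum weighted by $\hat p$ is $\|\bs A\bs h\|^2/B$, and the sum weighted by $p$ is $\|\bs h\|^2/B$. Multiplying by $B$ gives ${\rm RE}(K,\delta)$.\qed

\begin{remark}
The same argument gives the full RIP, although we do not need it. Since $\bb Ee^{\alpha M\hat p(T)}\le e^{\alpha(1+\alpha)Mp(T)}$, the bound \eqref{eq:cher} also holds with $p$ and $\hat p$ exchanged. The three steps then give $\|\bs h\|^2\ge(1-\delta)\|\bs A\bs h\|^2-\frac\delta K\|\bs h\|_1^2$.
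\end{remark}

\section{Proof of Prop.~\ref{prop:noise}}\label{app:noise}

Write $Z:=\|\bs w\|^2/(\sigma^2N)=M^{-1}\sum_iY_i\,n_i^2/\sigma^2$, where $Y_i=1/(Np(l_i))$ lies in $(0,\rho]$ and has mean $1$. For $|a|\le1/4$ we have $(1-2a)^{-1/2}\le1+a+3a^2$. Thus, for $|\lambda|\le1/(4\rho)$,
\[
\bb Ee^{\lambda Y_in_i^2/\sigma^2}=\bb E(1-2\lambda Y_i)^{-1/2}\le e^{\lambda+3\rho\lambda^2}.
\]
By Markov's inequality, for either sign and $0<\lambda\le1/(4\rho)$,
\[
\bb P[\pm(Z-1)>u]\le e^{-\lambda M(u-3\rho\lambda)}.
\]
The choice $u=1/2$, $\lambda=1/(12\rho)$ proves \eqref{eq:n2}. The choice $u=3\rho\max\{s/M,\sqrt{s/M}\}$, $\lambda=\min\{1,\sqrt{s/M}\}/(4\rho)$ satisfies $3\rho\lambda\le u/3$ and $\lambda Mu=3s/4$, so it gives $\bb P[Z>1+u]\le e^{-s/2}$. This proves \eqref{eq:n1}, because $8e\log M\ge3$.

For \eqref{eq:n3}, condition on the $l_i$ and the $|n_i|$. Each $(\bs A^*\bs w)_j$ is then a sum of independent centered terms of modulus at most $\sqrt{B/M}\,|w_i|$. Apply \eqref{eq:hoef} at the level $\sqrt t\,\|\bs w\|$ and take a union bound over $j$.\qed

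\section{Proof of Prop.~\ref{prop:coh}}\label{app:coh}

Write $N=N_\xi$. Let $\psi$ be a Haar wavelet with support length $d$, and $\hat\psi(k)$ its Fourier coefficient at a frequency $0<|k|\le N/2$. We have $\|\psi\|_1=\sqrt d$. The cyclic difference $\psi(\cdot)-\psi(\cdot-1)$ has $\ell_1$-norm $4/\sqrt d$ and Fourier coefficient $(1-e^{-2\pi{\rm i}k/N})\hat\psi(k)$. Since $|1-e^{-2\pi{\rm i}k/N}|\ge4|k|/N$, we get
\[
|\hat\psi(k)|\le\sqrt{d/N}\qquad\text{and}\qquad|\hat\psi(k)|\le\frac{\sqrt{N/d}}{|k|}.
\]
Multiplying these bounds gives $|\hat\psi(k)|^2\le1/|k|$. The constant vector has no nonzero frequency, and all entries of a unitary matrix have modulus at most $1$. Hence $|(\bs F^*\bs\Psi_{\rm 1D})_{lj}|^2\le Wp_\xi(l)$ for all $l,j$. Finally, $W\le1+2\sum_{k=1}^{N/2}k^{-1}\le2\rho$, and so $p_\xi(l)\ge2/(WN)\ge1/(\rho N)$.\qed

\section{Proof of Prop.~\ref{prop:si}}\label{app:si}

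Let $m=M/\Np$, and let $M_j$ be the number of samples at pixel $j$. Apply \eqref{eq:cher} with $\alpha=\delta/4$ and $v=\alpha/\Np$. It shows that $M_j\ge(1-\delta/2)m$ for all $j$, except with probability $\Np e^{-\delta^2m/16}$.

Condition on pixel labels $j_1,\dots,j_M$ for which this holds. The OPD indices are still i.i.d.\ with pmf $p_\xi$. Let $\bs A_j$ be the CI-FTI matrix built from the $M_j$ indices at pixel $j$. By Thm.~\ref{thm:lower} with $B=2\rho$, all the $\bs A_j$ satisfy ${\rm RE}(K,\delta/2)$, except with probability $\Np e^{-c_\delta m/(K\rho)}$. We may assume $c_\delta\le\delta^2/16$.

Given $\bs h\in\bb C^{\Nhs}$, let $\bs v_1,\dots,\bs v_{\Np}\in\bb C^{N_\xi}$ be the pixel blocks of $(\bs\Psi_{\rm 2D}\otimes\bs I_{N_\xi})\bs h$. By orthonormality, $\sum_j\|\bs v_j\|^2=\|\bs h\|^2$. The map $\bs h\mapsto(\sum_j\|\bs v_j\|_1^2)^{1/2}$ is a norm that equals $1$ on every canonical vector, so it is at most $\|\bs h\|_1$. Therefore
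\[
\|\bs A\bs h\|^2=\sum_j\frac{M_j}m\|\bs A_j\bs v_j\|^2
\ge\Big(1-\frac\delta2\Big)\Big[\Big(1-\frac\delta2\Big)\|\bs h\|^2-\frac\delta{2K}\|\bs h\|_1^2\Big],
\]
which implies ${\rm RE}(K,\delta)$.\qed

\begin{thebibliography}{99}\small

\bibitem{MJCAR} A.~Moshtaghpour, L.~Jacques, V.~Cambareri, P.~Antoine and M.~Roblin, ``A variable density sampling scheme for compressive Fourier transform interferometry,'' arXiv:1801.10432.

\bibitem{KW} F.~Krahmer and R.~Ward, ``Stable and robust sampling strategies for compressive imaging,'' \emph{IEEE Trans. Image Process.}, vol.~23, 2014. arXiv:1210.2380.

\bibitem{RV} M.~Rudelson and R.~Vershynin, ``On sparse reconstruction from Fourier and Gaussian measurements,'' \emph{Comm. Pure Appl. Math.}, vol.~61, 2008.

\bibitem{Rauhut} H.~Rauhut, ``Compressive sensing and structured random matrices,'' in \emph{Theoretical Foundations and Numerical Methods for Sparse Recovery}, De Gruyter, 2010, pp.~1--92.

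\bibitem{HR} I.~Haviv and O.~Regev, ``The restricted isometry property of subsampled Fourier matrices,'' arXiv:1507.01768.

\bibitem{Bourgain} J.~Bourgain, ``An improved estimate in the restricted isometry problem,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math., vol.~2116, Springer, 2014.

\bibitem{Pisier} G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de B.~Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{BDJR} S.~Brugiapaglia, S.~Dirksen, H.~C.~Jung and H.~Rauhut, ``Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs,'' arXiv:2005.06994.

\bibitem{BIK} W.~Burstein, A.~Iosevich and B.~Krause, ``Fourier ratio and restricted isometry via entropic descent,'' arXiv:2609.22568.

\bibitem{SFBL} R.~E.~Schapire, Y.~Freund, P.~Bartlett and W.~S.~Lee, ``Boosting the margin: a new explanation for the effectiveness of voting methods,'' \emph{Ann. Statist.}, vol.~26, 1998.

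\bibitem{KM} V.~Koltchinskii and S.~Mendelson, ``Bounding the smallest singular value of a random matrix without concentration,'' arXiv:1312.3580.

\bibitem{CMS} C.~Cortes, M.~Mohri and A.~T.~Suresh, ``Relative deviation margin bounds,'' arXiv:2006.14950.

\bibitem{BRT} P.~J.~Bickel, Y.~Ritov and A.~B.~Tsybakov, ``Simultaneous analysis of Lasso and Dantzig selector,'' \emph{Ann. Statist.}, vol.~37, 2009.

\bibitem{Hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.

\end{thebibliography}

\end{document}
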